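# Real-Time First-Order Simulation of Second-Order Recurrent Threshold Networks Takes $N^{3\pm o(1)}$ Neurons in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many neurons a first-order Single Layer Recurrent Neural Network (SLRNN) needs in the worst case to replace a second-order SLRNN with $N$ neurons. Both networks have hard-limiting neurons and read one letter per time step. The first-order network may use real weights, any input code, any amount of state-splitting, and output layers of any size. We show that $O(N^3\log N)$ feedback neurons suffice over every finite alphabet, and that $\Omega(N^3/\log N)$ are sometimes necessary. A lower bound of $\Omega(N^3/\log^2N)$ holds already over an alphabet of size polynomial in $N$. The cubic gap requires second-order weights of high precision: for $b$-bit weights with $12\le b\le N/4$, the worst-case cost is $N^2b$ up to a factor of $O(\log N)$.

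## 1 Introduction

A recurrent neural network can combine its input with its state additively or multiplicatively. Goudreau, Giles, Chakradhar, and Chen [4] compared the two choices for SLRNNs with hard-limiting neurons. They proved that second-order SLRNNs implement every finite-state recognizer and that first-order SLRNNs do not. As in Minsky's construction [11], the first-order network recovers full power if it is *augmented* with feedforward output layers and may represent one state by several vectors, which is called *state-splitting*. This leaves the quantitative question open. If a language is recognized by a small second-order SLRNN, how large must an augmented first-order SLRNN for it be?

Let $g(s)=1$ for $s>0$ and $g(s)=0$ otherwise, applied to vectors coordinatewise. Each letter $a$ of a finite alphabet is presented for one time step as a vector $x(a)\in\{0,1\}^M$. Each network may choose its own $M$, input code, and initial state. A first-order SLRNN with $Q$ neurons evolves by

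$$z^t=g\big(Vz^{t-1}+\beta(a_t)\big),\qquad \beta(a)=Ux(a). \tag{1}$$

A second-order SLRNN with $N$ neurons evolves by

$$y^t=g\big(W(a_t)\,y^{t-1}\big),\qquad W(a)_{ij}=\sum_{h=1}^{M}w_{ijh}\,x_h(a). \tag{2}$$

With a one-hot input code, the real vectors $\beta(a)$ and real matrices $W(a)$ can be chosen freely. We say that a second-order SLRNN has *$b$-bit weights* if the entries of every $W(a)$ are integers of absolute value less than $2^b$. All logarithms have base 2.

A second-order SLRNN recognizes a language if one designated neuron equals 1 exactly after the words of the language. For an augmented first-order SLRNN the answer may be an arbitrary function of $z^t$, and we count only the $Q$ feedback neurons. Let $C(N)$ be the least $Q$ that suffices for every language recognized by a second-order SLRNN with $N$ neurons, over any finite alphabet. Let $C(N,b)$ be the same quantity for $b$-bit weights. We prove that, for an absolute constant $c>0$,

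$$\frac{c\,N^2b}{\log N}\le C(N,b)\le N^2(b+1)\qquad(12\le b\le N/4), \tag{3}$$

and that

$$C(N)=\Omega(N^3/\log N),\qquad C(N)=O(N^3\log N). \tag{4}$$

The lower bounds come from explicit languages over exponentially large alphabets. They extend to LSTM and multiplicative integration networks whose gate values have finite precision. Section 3 shows that, for first-order SLRNNs, an alphabet of polynomial size gives the same bound up to one more logarithmic factor. Some growth of the alphabet is necessary, since Minsky's idea of storing the products $y_jx_h$ gives a simulation with $NM$ neurons.

Earlier size bounds mostly concern the worst recognizer with $n$ states. Alon, Dewdney, and Ott [1] began this study. Horne and Hush [6] and Indyk [7] obtained bounds of order $\sqrt n$ for binary inputs, and Svete and Cotterell [14] considered larger alphabets and probabilistic automata. These bounds do not give the cost of converting a network, which may have $2^N$ states. Siegelmann and Sontag [13] showed that high-order and first-order analog networks of unbounded precision are polynomially equivalent. Lizaire et al. [9] proved strict inclusions between second-order networks of different tensor rank. They also separated second-order networks from deep networks with linear recurrences [8]. We know of no earlier matching bounds on the cost of the conversion.

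The lower bound does not follow from counting the bits in a letter. A letter sends an arbitrary real number to each first-order neuron, so $N^2$ neurons can receive the whole matrix $W(a)$ at any precision. We show that they cannot use it. The network will be asked about many sums of two weights. A neuron can help with one of these sums at full precision, but for all the others only $O(\log N)$ bits of its number matter. Two ingredients are borrowed: the pairwise independence of table lookups, as in universal hashing [2], and the view of a comparison as reading one bit after a known prefix, which is familiar from communication complexity [10].

## 2 First-Order Simulation of Second-Order SLRNNs

We first give the simulation, and then the networks for which it is nearly optimal.

### 2.1 The Upper Bound

We apply Minsky's product idea to the binary digits of $W(a)$. This removes the dependence on the alphabet.

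**Theorem 1** *For all $N,b\ge1$ we have $C(N,b)\le N^2(b+1)$. Moreover, $C(N)=O(N^3\log N)$. In both cases one output neuron suffices.*

**Proof.** Write each entry in two's complement:

$$W(a)_{ij}=\sum_{\ell=0}^{b}c_\ell D_{ij\ell}(a),$$

where $D_{ij\ell}(a)\in\{0,1\}$, $c_\ell=2^\ell$ for $\ell<b$, and $c_b=-2^b$. The first-order SLRNN has a neuron $z_{ij\ell}$ for each digit position. Put $\lambda_i(z)=\sum_{j,\ell}c_\ell z_{ij\ell}$ and define

$$z^t_{ij\ell}=g\Big(\lambda_j(z^{t-1})-N2^b\big(1-D_{ij\ell}(a_t)\big)\Big). \tag{5}$$

This has the form of Equation 1. Initially let $z^0_{i,1,0}=y^0_i$, and let all other neurons be 0.

We claim that $g(\lambda_i(z^t))=y_i^t$ for all $i$ and $t$. This holds for $t=0$. Suppose it holds at time $t-1$. Since $\lambda_j\le N2^b$, Equation 5 gives $z^t_{ij\ell}=y_j^{t-1}D_{ij\ell}(a_t)$. Hence $\lambda_i(z^t)=\sum_jW(a_t)_{ij}y_j^{t-1}$, which proves the claim. The output neuron computes $g(\lambda_i(z^t))$ for the designated $i$.

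For real weights we use the classical bound of Muroga, Toda, and Takasu [12], whose proof is short. Given a row $w$ of $W(a)$, consider the vectors $w'$ such that, for $y\in\{0,1\}^N$, we have $w'\cdot y\ge1$ when $w\cdot y>0$ and $w'\cdot y\le0$ otherwise. They form a nonempty polyhedron that contains no line, so it has a vertex. By Cramer's rule, a positive multiple of this vertex has integer entries of absolute value at most $N!$. Replacing every row in this way, with one-hot inputs, leaves the dynamics unchanged and gives $b=O(N\log N)$. ∎

### 2.2 A Family of Second-Order SLRNNs

Fix integers $k$, $b\ge12$, and $d\ge1$ with $db\le k$, and let $G=\lfloor k/d\rfloor\ge k/(2d)$. The network has $3k+3$ neurons. The first $3k$ hold a *data vector* $u$. The others are a neuron that is always 1, a scratch neuron $s$, and the output neuron $r$. Initially $u$, $s$, and $r$ are zero. There are two kinds of letters.

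The $12k+3$ *control letters* perform the following assignments, for $1\le j\le3k$ and $e\in\{0,1\}$:

$$u_j\leftarrow e,\qquad s\leftarrow1,\qquad s\leftarrow s\wedge[u_j=e],\qquad r\leftarrow0,\qquad r\leftarrow r\vee s.$$

All other neurons keep their values. Each assignment has the form of Equation 2 with entries in $\{-1,0,1\}$. We use two kinds of control words.

- For each data vector $u$, a word $\omega(u)$ of $3k$ assignments loads $u$.
- For each Boolean function $f$ of the data vector, a word $\omega_f$ leads from any state with data $u$ to a state with $r=f(u)$. It clears $r$. Then, for each $u'\in f^{-1}(1)$, it sets $s$, tests all $3k$ bits against $u'$, and executes $r\leftarrow r\vee s$.

A *table letter* $A$ consists of integers

$$A_{\gamma,i,\mu},\ A'_{\gamma,i,\mu}\in\{0,\dots,2^{b-1}-1\}\qquad(1\le\gamma\le G,\ 1\le i\le d,\ \mu\in\mathbb Z_k).$$

It reads the data vector as three fields of $k$ bits. The first two are vectors $p$ and $q$ indexed by $\mathbb Z_k$. The third begins with $d$ numbers $v_1,\dots,v_d$ of $b$ bits each. The letter replaces $u$ by a data vector $A(u)$ that begins with $G$ *blocks* of $d$ bits. Bit $i$ of block $\gamma$ is

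$$g\Big(\sum_\mu A_{\gamma,i,\mu}\,p_\mu+\sum_\mu A'_{\gamma,i,\mu}\,q_\mu-v_i+1\Big). \tag{6}$$

The remaining data bits, $s$, and $r$ become 0.

This is a second-order SLRNN with $b$-bit weights. We call its language $\mathcal L(k,b,d)$.

### 2.3 The Lower Bound

We isolate what a first-order network can do in the one step during which it sees a table letter. For positive integers $Q$, $\kappa$, and $L$, a *$(Q,\kappa,L)$-scheme* consists of the following.

- For each $1\le j\le Q$ and each data vector $u$, there are a function $\varphi_j(u,\cdot)$ of one real variable and a set $J_j(u)$ of at most $\kappa$ reals. The function is constant on every interval disjoint from $J_j(u)$.
- For each $u$ and each $Q$-tuple $z$ of function values, there is a list $\Lambda(u,z)$ of at most $L$ data vectors.

For $\beta\in\mathbb R^Q$, write $\varphi(u,\beta)=(\varphi_j(u,\beta_j))_{j\le Q}$. The scheme *serves* a table letter $A$ if there is a $\beta\in\mathbb R^Q$ such that

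$$A(u)\in\Lambda\big(u,\varphi(u,\beta)\big)\quad\text{for every }u. \tag{7}$$

The vector $\beta$ may depend on $A$ in any way. Lists with more than one entry are needed only in Section 3.

**Lemma 1** *If $L^2\le2^d$ and $Q\,(d+\log(k\kappa))\le k^2b/416$, then a $(Q,\kappa,L)$-scheme serves at most half of the table letters.*

**Proof.** Choose $A$ uniformly at random. A *probe* is a triple $\pi=(\gamma,\mu,\nu)$ with $1\le\gamma\le G$ and $\mu,\nu\in\mathbb Z_k$. There are $P=Gk^2\le k^3$ probes. The hypothesis gives $Q\le k^3/(4d)\le P/2$.

*Step 1: Sums and binary search.* Let $X=\{0,\dots,2^b-1\}^d$. The *sum* of a probe is

$$\sigma_\pi=\big(A_{\gamma,i,\mu}+A'_{\gamma,i,\nu}\big)_{i\le d}\in X.$$

Two distinct probes differ in $(\gamma,\mu)$ or in $(\gamma,\nu)$. In the first case we condition on the entries of the second table, and in the second case on those of the first. The two sums are then translates of independent uniform vectors in $\{0,\dots,2^{b-1}-1\}^d$. Thus, for $\pi\ne\pi'$ and $\xi,\xi'\in X$,

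$$\Pr[\sigma_\pi=\xi]\le2^{-(b-1)d},\qquad \Pr[\sigma_\pi=\xi,\ \sigma_{\pi'}=\xi']\le\frac{4^d}{|X|^2}. \tag{8}$$

Number the bits of a $b$-bit integer from the most significant one. For $\xi\in X$ and $1\le\ell\le b$, define a data vector $u_{\pi,\ell}(\xi)$ as follows. Its fields $p$ and $q$ are the unit vectors at $\mu$ and $\nu$. Its number $v_i$ consists of the first $\ell-1$ bits of $\xi_i$, then a 1, then zeros. Unused bits are 0. This vector depends only on the first $\ell-1$ bits of the coordinates of $\xi$.

On such a vector, Equation 6 tests whether coordinate $i$ of $\sigma_\pi$ is at least $v_i$. Therefore,

$$\text{block }\gamma\text{ of }A\big(u_{\pi,\ell}(\sigma_\pi)\big)\text{ consists of the $\ell$-th bits of the coordinates of }\sigma_\pi. \tag{9}$$

*Step 2: Cutting the real line.* Put

$$R_{\pi,j}(\xi)=\bigcup_{\ell=1}^bJ_j\big(u_{\pi,\ell}(\xi)\big).$$

For each $j$, define a finitely supported measure on $\mathbb R$ by

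$$m_j(I)=\frac1{|X|}\sum_\pi\sum_{\xi\in X}\big|R_{\pi,j}(\xi)\cap I\big|.$$

It does not depend on $A$, and its total mass is at most $K=Pb\kappa$. Let $\varepsilon=1/(4^{d+1}QK)$.

Sweep the line from left to right. Place a *mark* at an atom whenever the mass since the previous mark, including that atom, exceeds $\varepsilon$. This uses at most $K/\varepsilon$ marks. The open intervals that remain are the *gaps* of $j$, and each has mass at most $\varepsilon$.

Call $A$ *spread* if, for every $j$ and every gap $I$ of $j$, at most one probe $\pi$ has $R_{\pi,j}(\sigma_\pi)\cap I\ne\emptyset$. By Equation 8, the probability that two distinct probes meet a given gap $I$ of $j$ is at most $4^dm_j(I)^2$. Hence

$$\Pr[A\text{ is not spread}]\le4^d\sum_j\sum_Im_j(I)^2\le4^dQ\,\varepsilon K=\frac14. \tag{10}$$

*Step 3: Rounding $\beta$.* Choose one point in each gap. Round a vector $\beta$ to $\beta^*$ by keeping each coordinate that is a mark and moving each other coordinate to the chosen point of its gap. The set $\mathcal B$ of rounded vectors does not depend on $A$, and

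$$|\mathcal B|\le(2K/\varepsilon+1)^Q\le(4^{d+2}QK^2)^Q.$$

Since $Q\le k^3$, $K\le k^4\kappa$, and $k\ge12$,

$$\log|\mathcal B|\le13\,Q\,\big(d+\log(k\kappa)\big)\le k^2b/32. \tag{11}$$

Fix $\beta^*\in\mathcal B$ and a probe $\pi=(\gamma,\mu,\nu)$. Call $\xi\in X$ *plausible* if the following holds for every $\ell$, with $u=u_{\pi,\ell}(\xi)$: the $\ell$-th bits of $\xi$ form block $\gamma$ of some member of $\Lambda(u,\varphi(u,\beta^*))$. Given the earlier bits, there are at most $L$ choices for the $\ell$-th bits. So there are at most $L^b\le2^{db/2}$ plausible vectors, and Equation 8 gives

$$\Pr[\sigma_\pi\text{ is plausible}]\le2^{-d(b/2-1)}. \tag{12}$$

Now suppose that $A$ is spread and that $\beta$ satisfies Equation 7. For each $j$ such that $\beta_j$ lies in a gap, discard the probe that meets this gap, if there is one. At least $P-Q\ge P/2$ probes remain. For a remaining probe $\pi$, we have $\varphi(u,\beta)=\varphi(u,\beta^*)$ at all $b$ points $u=u_{\pi,\ell}(\sigma_\pi)$. By Equations 7 and 9, $\sigma_\pi$ is plausible for $\beta^*$. Thus, if $A$ is spread and served, some $\beta^*\in\mathcal B$ makes at least half of all sums plausible.

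*Step 4: Counting.* Divide the probes into $k$ classes according to $\nu-\mu\in\mathbb Z_k$. The $Gk$ probes of one class use disjoint sets of table entries, so their sums are independent. If at least half of all sums are plausible, the same is true within some class. For a fixed $\beta^*$, Equation 12 bounds the probability of this by

$$k\cdot2^{Gk}\cdot2^{-d(b/2-1)Gk/2}\le k\cdot2^{-Gkdb/8}\le k\cdot2^{-k^2b/16}.$$

Here we used $b\ge12$ and $Gd\ge k/2$. By Equation 11, the probability that $A$ is both spread and served is at most $k\cdot2^{-k^2b/32}\le1/4$. Adding Equation 10 completes the proof. ∎

The lemma applies to more than first-order SLRNNs. A *cell with $Q$ ports and $\kappa$ jumps* has an arbitrary state set, an initial state, and an arbitrary output function of its state. Each letter $a$ has a vector $\beta(a)\in\mathbb R^Q$, and the state $S$ is updated by

$$S\leftarrow\Phi\big(S,\ \varphi_1(S,\beta_1(a)),\dots,\varphi_Q(S,\beta_Q(a))\big). \tag{13}$$

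The map $\Phi$ is arbitrary. Each $\varphi_j(S,\cdot)$ is constant on every interval that avoids some set of at most $\kappa$ points, which may depend on $S$ and $j$. An augmented first-order SLRNN with $Q$ feedback neurons is such a cell, with $\kappa=1$ and $\varphi_j(z,\beta_j)=g((Vz)_j+\beta_j)$.

**Theorem 2** *Let $12\le b\le k$. Every cell with $Q$ ports and $\kappa$ jumps that recognizes $\mathcal L(k,b,1)$ satisfies*

$$Q>\frac{k^2b}{416\,\big(1+\log(k\kappa)\big)}.$$

*Consequently, Equations 3 and 4 hold.*

**Proof.** Suppose two words lead the cell to the same state. Then they lead the second-order SLRNN to the same data vector, since otherwise appending a suitable $\omega_f$ would put exactly one of them in the language. So each reachable state of the cell determines a data vector.

Let $S(u)$ be the state of the cell after $\omega(u)$. Define a scheme by $\varphi_j(u,\cdot)=\varphi_j(S(u),\cdot)$. Let $\Lambda(u,z)$ contain the data vector of the state $\Phi(S(u),z)$ if this state is reachable, and let it be empty otherwise. This is a $(Q,\kappa,1)$-scheme. Considering the words $\omega(u)A$, we see that it serves every table letter $A$, with $\beta=\beta(A)$. Lemma 1 with $d=L=1$ gives the inequality.

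For Equation 3, take $k=\lfloor N/3\rfloor-1$ and add idle neurons to reach $N$. The condition $12\le b\le N/4$ implies $k\ge N/4\ge b$. Taking $b=\lfloor N/4\rfloor$ gives the lower bound in Equation 4. The upper bounds are Theorem 1. ∎

Consider an LSTM [5] without peephole connections, or a multiplicative integration network [15]. For a fixed state, each gate applies a monotone activation to an affine function of one real number supplied by the letter. If the gate values are rounded monotonically to $\kappa$ levels, the network is a cell with one port per gate and at most $\kappa$ jumps. Further layers that do not read the letter directly can be absorbed into $\Phi$. Such a network therefore needs $\Omega(N^2b/\log(N\kappa))$ units in its first layer to recognize the same language, even if its weights and pre-activations are exact reals.

Theorem 2 also bears on the comparison of weight counts at the end of [4]. As there, we count all weights of the fully connected architectures, including zeros: $N^2M$ for second order and $Q(M+Q)$ for first order.

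**Corollary 1** *For every large $N$, some language is recognized by a second-order SLRNN with $O(N^5)$ weights, while every augmented first-order SLRNN for it has $\Omega(N^6/\log^2N)$ weights in its feedback layer.*

**Proof.** Use $\mathcal L(k,k,1)$ with $k=\lfloor N/3\rfloor-1$. Give each control letter its own input line. Encode a table letter by one flag bit and the binary digits of its $2k^2$ entries. The matrix $W(a)$ is linear in this code, and $M=O(N^3)$. A first-order SLRNN has at least $Q^2$ weights, and $Q=\Omega(N^3/\log N)$. ∎

## 3 Augmented First-Order SLRNNs over Alphabets of Polynomial Size

A letter of $\mathcal L(k,k,1)$ carries $\Theta(N^3)$ bits. We now show that the gap remains when a letter carries only $O(\log N)$ bits.

The output layers are the difficulty. They may be large enough to store every table in a small alphabet, so we cannot count the possible networks. We show that the feedback layer alone determines the meaning of each state vector, up to a short list.

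**Theorem 3** *For every large $N$, there is a language over at most $N^9$ letters that is recognized by a second-order SLRNN with $N$ neurons and one-hot inputs, and for which every augmented first-order SLRNN has $\Omega(N^3/\log^2N)$ feedback neurons.*

**Proof.** Set

$$k=\lfloor N/3\rfloor-1,\qquad d=6\lceil\log k\rceil,\qquad b=\lfloor k/d\rfloor,\qquad Q=\left\lfloor\frac{k^2b}{416\,(d+\log k)}\right\rfloor.$$

For large $N$ we have $b\ge12$, $Q=\Theta(N^3/\log^2N)$, and $Q^2\le k^6\le2^d$. By Lemma 1, every $(Q,1,Q)$-scheme serves at most half of the table letters. Our language will be $\mathcal L(k,b,d)$ restricted to the control letters and at most $k^9$ table letters. It suffices to exclude first-order SLRNNs with exactly $Q$ neurons, since smaller ones can be padded.

*Step 1: Frames.* The *frame* of a first-order SLRNN consists of:

- its initial vector;
- for each neuron $j$, the ordering, with ties, of all $z\in\{0,1\}^Q$ by the value $(Vz)_j$;
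- the transition map on $\{0,1\}^Q$ of each control letter.

The frame involves neither the table letters nor the output layers.

The ordering for neuron $j$ is determined by the signs of at most $4^Q$ linear forms in row $j$ of $V$. An arrangement of $H$ hyperplanes in $\mathbb R^Q$ has at most $(2H+1)^Q$ faces [3], so there are at most $(2\cdot4^Q+1)^Q$ orderings. Any letter makes neuron $j$ fire on a final segment of its ordering, and there are at most $2^Q+1$ such segments. For large $k$, the number of frames is therefore at most

$$2^Q\Big[(2\cdot4^Q+1)^Q\,(2^Q+1)^{12k+3}\Big]^Q=2^{O(Q^3+kQ^2)}<2^{k^9}. \tag{14}$$

*Step 2: The scheme of a frame.* Let $z(u)$ be the vector reached from the initial vector by $\omega(u)$. Let $\alpha_j(u)$ be the rank of $z(u)$ in the ordering of neuron $j$, with equal ranks for ties. Put

$$\varphi_j(u,\beta_j)=g\big(\alpha_j(u)+\beta_j\big),\qquad J_j(u)=\{-\alpha_j(u)\}.$$

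Call a data vector $u'$ *compatible* with $z\in\{0,1\}^Q$ if $f(u')=f'(u')$ whenever the words $\omega_f$ and $\omega_{f'}$ lead from $z$ to the same vector. Let $\Lambda(u,z)$ be the set of data vectors compatible with $z$. All of these objects depend only on the frame.

Suppose $Q+1$ data vectors were compatible with $z$. Choose $2^{Q+1}$ Boolean functions with distinct restrictions to these vectors. Their words $\omega_f$ would lead from $z$ to $2^{Q+1}$ distinct elements of $\{0,1\}^Q$, which is impossible. So each frame defines a $(Q,1,Q)$-scheme.

*Step 3: A correct network serves its letters.* Suppose an augmented first-order SLRNN recognizes the restriction of $\mathcal L(k,b,d)$ to an alphabet that contains all control letters and the table letter $A$. On reading $A$, each neuron fires on a final segment of its ordering. Hence there is one vector $\beta$ such that, for every $u$, the network is in state $z=\varphi(u,\beta)$ after the word $\omega(u)A$.

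If $\omega_f$ and $\omega_{f'}$ lead from $z$ to the same vector, the network gives the same answer on $\omega(u)A\,\omega_f$ and $\omega(u)A\,\omega_{f'}$. The correct answers are $f(A(u))$ and $f'(A(u))$, so these are equal. Thus $A(u)$ is compatible with $z$, and the scheme of the network's frame serves $A$.

*Step 4: Choosing the alphabet.* Draw $k^9$ table letters independently and uniformly. The scheme of a fixed frame serves all of them with probability at most $2^{-k^9}$. By Equation 14, there is a choice for which no frame serves them all. By Step 3, no augmented first-order SLRNN with $Q$ feedback neurons recognizes the resulting language. The alphabet has at most $k^9+12k+3\le N^9$ letters. ∎

The words $\omega(u)$ are pairwise distinguishable, so the minimal recognizer for this language has $n\ge2^{3k}$ states. The second-order SLRNN thus uses at most $\log n+5$ neurons, within an additive constant of the ideal size considered in [4]. An augmented first-order SLRNN needs $(\log n)^{3-o(1)}$ neurons, however its states are split.

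## 4 Conclusion

We have determined the worst-case cost of replacing second-order weights by output layers and state-splitting in real-time networks of hard-limiting neurons. Up to logarithmic factors, the first-order network needs one neuron for each useful bit of the matrix $W(a)$. The gap is quadratic for polynomially bounded integer weights and cubic for unrestricted weights. The cubic gap occurs already over alphabets of polynomial size.

A factor of $\log^2N$ separates the bounds in Equation 4, and we have not determined the least alphabet size for which the cubic gap occurs. Our lower bounds do not cover analog neurons with unrounded outputs. Nor do they cover cells such as the GRU, in which one gate reads the output of another during the same time step.

## References

[1] N. Alon, A. K. Dewdney, and T. J. Ott, "Efficient simulation of finite automata by neural nets," *Journal of the ACM*, vol. 38, no. 2, pp. 495–514, 1991.

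[2] J. L. Carter and M. N. Wegman, "Universal classes of hash functions," *Journal of Computer and System Sciences*, vol. 18, no. 2, pp. 143–154, 1979.

[3] H. Edelsbrunner, *Algorithms in Combinatorial Geometry*, ch. 1. Berlin: Springer, 1987.

[4] M. W. Goudreau, C. L. Giles, S. T. Chakradhar, and D. Chen, "First-order vs. second-order single layer recurrent neural networks," *IEEE Transactions on Neural Networks*, vol. 5, no. 3, pp. 511–513, 1994.

[5] S. Hochreiter and J. Schmidhuber, "Long short-term memory," *Neural Computation*, vol. 9, no. 8, pp. 1735–1780, 1997.

[6] B. G. Horne and D. R. Hush, "Bounds on the complexity of recurrent neural network implementations of finite state machines," in *Advances in Neural Information Processing Systems 6*, pp. 359–366, 1994.

[7] P. Indyk, "Optimal simulation of automata by neural nets," in *Proceedings of the 12th Symposium on Theoretical Aspects of Computer Science*, LNCS 900, 1995.

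[8] M. Lizaire, M. Rizvi-Martel, É. Dupuis, and G. Rabusseau, "On the role of depth in the expressivity of RNNs," arXiv:2604.02201, 2026.

[9] M. Lizaire, M. Rizvi-Martel, M. G. A. Hameed, and G. Rabusseau, "A tensor decomposition perspective on second-order RNNs," in *Proceedings of the International Conference on Machine Learning*, 2024. arXiv:2406.05045.

[10] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson, "On data structures and asymmetric communication complexity," *Journal of Computer and System Sciences*, vol. 57, no. 1, pp. 37–49, 1998.

[11] M. Minsky, *Computation: Finite and Infinite Machines*, ch. 3. Englewood Cliffs, NJ: Prentice-Hall, 1967.

[12] S. Muroga, I. Toda, and S. Takasu, "Theory of majority decision elements," *Journal of the Franklin Institute*, vol. 271, no. 5, pp. 376–418, 1961.

[13] H. T. Siegelmann and E. D. Sontag, "Analog computation via neural networks," *Theoretical Computer Science*, vol. 131, no. 2, pp. 331–360, 1994.

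[14] A. Svete and R. Cotterell, "Recurrent neural language models as probabilistic finite-state automata," in *Proceedings of the Conference on Empirical Methods in Natural Language Processing*, 2023. arXiv:2310.05161.

[15] Y. Wu, S. Zhang, Y. Zhang, Y. Bengio, and R. Salakhutdinov, "On multiplicative integration with recurrent neural networks," in *Advances in Neural Information Processing Systems 29*, 2016.
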